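# A SHORT PROOF OF STRONG CONVERGENCE FOR A HYBRID CONTRACTION PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid contraction proximal point algorithm of Ceng and Ho seeks a point of a Hilbert space that is both a zero of a maximal monotone operator and a fixed point of a nonexpansive mapping. We give a short, self-contained proof of their theorem that it converges strongly to the solution nearest to the anchor. Only some of their hypotheses are needed: a solution exists, the anchor weights tend to zero and have infinite sum, the errors and the weights of the Lipschitzian correction are summable, and the other parameters stay away from their degenerate values. One inequality shows that a late unperturbed step either contracts the distance to the nearest solution or ends close to that solution. Iterating this alternative proves the theorem.

**Key Words and Phrases:** Maximal monotone operator, nonexpansive mapping, proximal point algorithm, Halpern iteration, metric projection, strong convergence.

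**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$. Thus

$$\langle a-a',b-b'\rangle\ge0\quad\text{whenever } b\in Ta,\ b'\in Ta',$$

and no pair can be added to the graph of $T$ without destroying this property. Write $\Omega=T^{-1}(0)$ and $J_r=(I+rT)^{-1}$ for $r>0$.

If $\Omega\neq\emptyset$ and $\inf c_n>0$, the proximal point iterates $x_{n+1}=J_{c_n}(x_n)$ converge weakly to a point of $\Omega$ (Rockafellar [16]), but they need not converge strongly (Güler [9]). Kamimura and Takahashi [12] and Xu [20] obtained strong convergence by adding an anchor $u\in H$, as in Halpern's iteration [10]. Yao and Noor [22] then studied

$$x_{n+1}=\alpha_nu+\gamma_nx_n+\delta_nJ_{c_n}(x_n)+e_n, \tag{1.1}$$

where $\alpha_n,\gamma_n,\delta_n\ge0$ have sum $1$ and $e_n$ is an error.

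Ceng and Ho [6] combined (1.1) with Yamada's hybrid steepest-descent step [21]. Given a nonexpansive mapping $A$ and a Lipschitzian, strongly monotone mapping $F$, they apply the resolvent to

$$y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big) \tag{1.2}$$

instead of $x_n$. Their main theorem [6, Theorem 3.3], restated with its hypotheses in Corollary 3.1 below, gives strong convergence to the projection $p$ of $u$ onto $\mathrm{Fix}(A)\cap\Omega$. Their proof bounds the iterates, obtains $x_{n+1}-x_n\to0$ from the resolvent identity and Suzuki's lemma [18], and locates the weak cluster points. It ends with Xu's lemma [20] on recursions $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nt_n$ with summable errors.

Shorter arguments are known for schemes of this kind. The closest work is that of Wang and Cui [19] on (1.1), described step by step in [8, Section 2.3]. They compare the orbit with an error-free orbit, bound the latter, and distinguish whether or not its distance to the projection eventually decreases. The first case uses Xu's lemma and the second uses Maingé's lemma [13]. This division into cases remains in use [7]. It can be packaged in a lemma on real sequences, as by Saejung and Yotkaew [17]; see also [3, Lemma 3.1]. Another known variant absorbs the residual, divided by $\alpha_n$, into the term $t_n$ of Xu's lemma. Finally, there are general convergence theorems for strongly quasinonexpansive sequences of mappings ([2], [1, Theorem 5.3]), but to quote one of them would only move the difficulty elsewhere.

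Our proof uses none of these convergence theorems or lemmas on sequences. Let $v_n$ be the result of one step from $x_n$ with $e_n$ and the $F$-term omitted. A single inequality shows that if

$$\|v_n-p\|^2>(1-\alpha_n)\|x_n-p\|^2,$$

then the residuals of the step are small and $v_n$ lies in the ball with centre $u$ and radius $\|u-p\|$. Approximate solutions in that ball must be close to $p$. So every late step either contracts or ends near $p$, and an induction finishes the proof. We need not know beforehand that $\{x_n\}$ is bounded.

Two ideas are borrowed. Examining only the steps at which the distance fails to decrease is due to Maingé [13]; here we examine those at which its square fails to contract by the factor $1-\alpha_n$. The use of the ball about $u$ comes from Haugazeau's projection method [11]; see Bauschke and Combettes [4] and Martinez-Yanes and Xu [14]. In those methods, extra projections keep the iterates in the ball. Our observation is that the noncontracting steps end there automatically.

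Our notation is as follows:

- $\to$ denotes strong convergence and $\rightharpoonup$ weak convergence;
- $\mathrm{Fix}(A)=\{x\in H:Ax=x\}$ and $C=\mathrm{Fix}(A)\cap\Omega$.

## 2. Preliminaries

Let $A:H\to H$ be nonexpansive, that is, $1$-Lipschitzian, and suppose that $C\ne\emptyset$. We take only the following textbook facts for granted [5]. Bounded sequences in $H$ have weakly convergent subsequences, and weakly convergent sequences are bounded. Each $J_r$ is a nonexpansive mapping defined on all of $H$, and by definition $(w-J_rw)/r\in T(J_rw)$. The set $C$ is closed and convex, and its point $p=P_Cu$ nearest to $u$ satisfies

$$\langle u-p,q-p\rangle\le0,\quad\forall q\in C. \tag{2.1}$$

The next two lemmas are classical. We include their proofs.

**Lemma 2.1.** *If $v=\sum_it_ia_i$ is a finite convex combination in $H$ and $p\in H$, then*

$$\|v-p\|^2=\sum_it_i\big(\|a_i-p\|^2-\|a_i-v\|^2\big).$$

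*Proof.* Average the equalities $\|a_i-p\|^2-\|a_i-v\|^2=\|v-p\|^2+2\langle a_i-v,v-p\rangle$ with the weights $t_i$. □

**Lemma 2.2.** *Let $a_n\rightharpoonup q$.*

*(i) If $a_n-Aa_n\to0$, then $Aq=q$.*

*(ii) If $b_n\in Ta_n$ and $b_n\to0$, then $0\in Tq$.*

*Proof.* (i) Squaring $\|a_n-Aq\|\le\|a_n-q\|+\|a_n-Aa_n\|$ gives $\|q-Aq\|^2+2\langle a_n-q,q-Aq\rangle\le o(1)$, and the inner product tends to $0$.

(ii) Whenever $b\in Ta$, we have $\langle a-q,b\rangle=\lim_n\langle a-a_n,b-b_n\rangle\ge0$. By maximality, $0\in Tq$. □

## 3. Main results

Given $x_0,u\in H$, the algorithm of Ceng and Ho [6, (3.17)] is

$$\begin{cases}x_{n+1}=\alpha_nu+\gamma_nx_n+\delta_nJ_{c_n}(y_n)+e_n,\\ y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big),\quad\forall n\ge0,\end{cases} \tag{3.1}$$

where $\mu>0$, $c_n>0$, $e_n\in H$, $\lambda_n,\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\delta_n=1-\alpha_n-\gamma_n\ge0$.

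**Theorem 3.1.** *Suppose that $A:H\to H$ is nonexpansive, $C=\mathrm{Fix}(A)\cap\Omega\neq\emptyset$, $F:H\to H$ is $\kappa$-Lipschitzian, and*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $\sum_n\lambda_n<\infty$ and $\sum_n\|e_n\|<\infty$;*

*(iii) $\limsup_n\gamma_n<1$;*

*(iv) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

*(v) $\inf_nc_n>0$.*

*Then the iterates (3.1) converge strongly to $P_Cu$.*

*Proof.* Let $p=P_Cu$, and write the unperturbed step from $x_n$ as

$$w_n=(1-\beta_n)x_n+\beta_nAx_n,\qquad z_n=J_{c_n}(w_n),\qquad v_n=\alpha_nu+\gamma_nx_n+\delta_nz_n.$$

First, we estimate this step:

$$\begin{aligned}\|w_n-p\|^2&\le\|x_n-p\|^2-\beta_n(1-\beta_n)\|x_n-Ax_n\|^2,\\ \|z_n-p\|^2&\le\|w_n-p\|^2-\|w_n-z_n\|^2,\\ \|v_n-p\|^2&\le\alpha_n\big(\|u-p\|^2-\|u-v_n\|^2\big)+\gamma_n\|x_n-p\|^2+\delta_n\big(\|z_n-p\|^2-\|z_n-v_n\|^2\big).\end{aligned}$$

The first and third lines follow from Lemma 2.1 and $\|Ax_n-p\|\le\|x_n-p\|$. The second is the monotonicity inequality $\langle w_n-z_n,z_n-p\rangle\ge0$. Together they give

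$$\|v_n-p\|^2+\delta_nr_n\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-\|u-v_n\|^2\big), \tag{3.2}$$

where

$$r_n=\beta_n(1-\beta_n)\|x_n-Ax_n\|^2+\|w_n-z_n\|^2+\|z_n-v_n\|^2.$$

Next, fix $\varepsilon>0$. We claim that

$$\|v_n-p\|\le m_n:=\max\big\{\varepsilon,\ (1-\tfrac{\alpha_n}2)\|x_n-p\|\big\}\quad\text{for all large }n. \tag{3.3}$$

Suppose that this fails for infinitely many $n$, and consider only those $n$. Since $(1-\alpha_n/2)^2\ge1-\alpha_n$, inequality (3.2) yields

$$0\le\delta_nr_n<\alpha_n\big(\|u-p\|^2-\|u-v_n\|^2\big).$$

Hence $\|u-v_n\|<\|u-p\|$. Also $r_n\to0$, because $\alpha_n\to0$ and $\liminf\delta_n>0$. Pass to a subsequence with $v_n\rightharpoonup q$. By (iv), the differences $x_n-Ax_n$, $x_n-w_n$, $w_n-z_n$ and $z_n-v_n$ tend to $0$, so $x_n\rightharpoonup q$ and $z_n\rightharpoonup q$. By (v), the vectors $(w_n-z_n)/c_n\in Tz_n$ tend to $0$. Thus $q\in C$ by Lemma 2.2. Expanding $\|u-v_n\|^2<\|u-p\|^2$ and using (2.1), we reach the contradiction

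$$\varepsilon^2<\|v_n-p\|^2<2\langle u-p,v_n-p\rangle\to2\langle u-p,q-p\rangle\le0.$$

Finally, we iterate (3.3). Since $J_{c_n}$ is nonexpansive,

$$\|x_{n+1}-v_n\|\le\|e_n\|+\lambda_n\mu\|F(Ax_n)\|\le\sigma_n\big(1+\|x_n-p\|\big), \tag{3.4}$$

where $\sigma_n=\|e_n\|+\lambda_n\mu(\|F(p)\|+\kappa)$ is summable by (ii). Put $K=2+1/\varepsilon$, so that $1+\|x_n-p\|\le Km_n$. Choose $N$ such that (3.3) holds for $n\ge N$ and $\prod_{k\ge N}(1+K\sigma_k)\le2$. Then $\|x_{n+1}-p\|\le(1+K\sigma_n)m_n$ for $n\ge N$, and by induction

$$\|x_n-p\|\le\prod_{k=N}^{n-1}(1+K\sigma_k)\cdot\max\Big\{\varepsilon,\ \|x_N-p\|\prod_{k=N}^{n-1}\big(1-\tfrac{\alpha_k}2\big)\Big\},\quad\forall n\ge N.$$

The last product tends to $0$ because $\sum_k\alpha_k=\infty$. Therefore $\limsup_n\|x_n-p\|\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

**Corollary 3.1** ([6, Theorem 3.3]). *In addition to the hypotheses of Theorem 3.1, suppose that $F$ is $\eta$-strongly monotone with $\eta>0$, and that*

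$$\mu<2\eta/\kappa^2,\qquad\liminf_n\gamma_n>0,\qquad\beta_{n+1}-\beta_n\to0,\qquad c_{n+1}-c_n\to0.$$

*Then the iterates (3.1) converge strongly to $P_{\mathrm{Fix}(A)\cap\Omega}u$.*

*Proof.* Apply Theorem 3.1. The additional hypotheses are not needed. □

**Corollary 3.2** ([19, Theorem 1], with summable errors). *Suppose that $\Omega\ne\emptyset$, $\sum_n\|e_n\|<\infty$, and (i), (iii) and (v) hold. Then the iterates (1.1) converge strongly to $P_\Omega u$.*

*Proof.* Take $A=I$, $F=0$, $\lambda_n=0$ and $\beta_n=1/2$ in Theorem 3.1. □

The same estimates apply to the algorithm without an anchor. The next result contains [6, Theorem 3.2], whose relaxation parameter is our $\delta_n$. The end of its proof is the usual argument going back to Opial [15].

**Theorem 3.2.** *Keep the hypotheses of Theorem 3.1, but replace (i) by $\alpha_n=0$ for all $n$. Then the iterates (3.1) converge weakly to a point of $C$.*

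*Proof.* The derivations of (3.2) and (3.4) are valid for every $p\in C$. They give

$$1+\|x_{n+1}-p\|\le(1+\sigma_n)\big(1+\|x_n-p\|\big).$$

Thus $(1+\|x_n-p\|)/\prod_{k<n}(1+\sigma_k)$ is nonincreasing, and so $\|x_n-p\|$ converges. By (3.4), $\|v_n-p\|$ has the same limit, and (3.2) gives $r_n\to0$. As before, Lemma 2.2 places every weak cluster point of the bounded sequence $\{x_n\}$ in $C$. If $q$ and $q'$ are two such points, then

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. □

**Remark 3.1.** The proof of Theorem 3.1 shares with that of Wang and Cui the use of a one-step inequality, weak compactness and demiclosedness. It omits their second orbit, the boundedness argument, the comparison of resolvents with different parameters, and the two cases with Maingé's index sequence. The limiting argument is made once, and the final induction replaces both applications of Xu's lemma. The variants that conceal the two cases in a lemma on sequences still need that lemma and a bound on the orbit. Here the term $-\alpha_n\|u-v_n\|^2$ in (3.2) supplies both the boundedness needed to extract a weak limit and the passage from weak to strong convergence.

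**Remark 3.2.** Wang and Cui also allow $\|e_n\|=o(\alpha_n)$ in place of $\sum_n\|e_n\|<\infty$. Theorem 3.1 remains true with this change. Indeed, $\|e_n\|\le\varepsilon\alpha_n/4$ for large $n$, so (3.3) gives

$$\|v_n+e_n-p\|\le\max\big\{2\varepsilon,\ (1-\tfrac{\alpha_n}4)\|x_n-p\|\big\}.$$

The final induction then applies with $v_n+e_n$ in place of $v_n$, this maximum in place of $m_n$, and $\|e_n\|$ deleted from $\sigma_n$.

**Remark 3.3.** The remaining theorem of Ceng and Ho [6, Theorem 3.1] is false as stated. It asserts weak convergence of bounded orbits of the algorithm without an anchor, for constant $c_n$, with (ii) weakened to $\lambda_n\to0$ and $e_n\to0$. Take $H=\mathbb R$, $T=0$, $A=F=I$, $\mu=c_n=1$, $\lambda_n=\alpha_n=0$, $\beta_n=\gamma_n=1/2$, $x_0=0$ and

$$e_n=\sin\sqrt{n+1}-\sin\sqrt n.$$

All its hypotheses hold, but $x_n=\sin\sqrt n$ diverges. The argument in [6] uses the limits $\lim_n\|x_n-q\|$ for $q\in C$, which need not exist. The proof of [6, Theorem 3.3] refers to the same argument, although it needs only the fact that weak cluster points lie in $C$.
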